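# Evaluating sequential plans when the sequential back-door condition fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl and Robins proved that the G-formula gives the effect of a plan if every action passes a $d$-separation test. We remove this hypothesis. For every diagram, we bound the error of the G-formula by a number $\rho$, computed by one recursion from the diagram and from the strength of unrecorded influences on the actions that fail the test. Their theorem is the case $\rho=0$. The constants depend neither on the length of the plan nor on the state spaces. We also prove a lower bound, valid for every method of evaluation, on diagrams with arbitrary hidden common causes and no missing arrows between observed variables. It matches to first order, and at all strengths if the hidden causes of each action also act on later covariates or on the outcome.

## 1 INTRODUCTION

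This paper asks how accurately a plan can be evaluated from passive observations when some of the observed decisions were confounded.

Consider a patient who is treated at 400 visits. At each visit the physician consults the chart, and also an impression that is never written down. Suppose the impression changes the probability of the planned treatment by a factor of at most $e^{0.01}$. If it reflects one lasting trait of the patient, the G-formula [Robins 1986] can misstate the probability of recovery by $0.76$. If it reflects a passing condition, new at each visit, we shall see that the error is at most $0.07$. The test of Pearl and Robins (1995) fails at every visit in both cases, so it cannot tell them apart.

Later graphical work settled when evaluation is exact. Identifiability is decided by a complete algorithm [Tian & Pearl 2002, Shpitser & Pearl 2006, Huang & Valtorta 2006]. Dawid and Didelez (2010) treated conditional plans, Jung, Park and Lee (2024) gave a complete criterion for sequential adjustment, and Freni, Henckel and Weichwald (2026) studied the verification of general formulas. These results do not bound the error of a formula that they reject.

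Sensitivity analysis supplies such bounds, and our measure of strength is a variant of the one in [Rosenbaum 1987]. Tan (2025) obtains longitudinal bounds by optimization, for a given observed distribution. Namkoong et al. (2020) show that weak confounding at every decision can accumulate to a large bias. Confounders that are redrawn at every step, and their contrast with persistent ones, are studied in [Kallus & Zhou 2020, Bruns-Smith 2021, Kausik et al. 2024]. Growth like $\sqrt n$ in place of $n$ is also familiar from composition in differential privacy [Dwork et al. 2010]. We know of no earlier result that reads the rate of accumulation from a general diagram.

This paper extends Theorem 1 of Pearl and Robins to a bound of that kind. The unrecorded variables fall into clusters, which merge as covariates are recorded. Successive influences from one cluster add. Influences from separate clusters add in squares, even if the clusters merge later. Section 3 proves the upper bound, Section 4 the lower bound, and Section 5 treats conditional plans and vector outcomes.

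## 2 PLANS AND THE G-FORMULA

**Notation:** $G$ is a directed acyclic graph. A *model* gives each node a finite state space and a conditional distribution given its parents. The *family* of a node consists of the node and its parents. Every node is its own ancestor.

The actions $X=\{X_1,\dots,X_n\}$ are ordered so that none descends from a later one. We are given disjoint sets $Z_1,\dots,Z_n$ of observed covariates, where $Z_k$ contains no descendant of $X_k,\dots,X_n$. The *record* at stage $k$ is $R_k=Z_1\cup\dots\cup Z_k$, with value $r_k$. The *past* $A_k$ consists of the ancestors of $R_k\cup\{X_1,\dots,X_k\}$ that are not actions. We put $R_0=A_0=\emptyset$. The outcome $Y$ lies outside $A_n\cup X$, as it does whenever it is a covariate-free end point descending from $X_n$.

Fix a plan $x=(x_1,\dots,x_n)$, and let $P(y\mid\hat x)$ be the distribution of $Y$ when the actions are set to $x$. We assume that

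$$p_k(r_k):=P(x_k\mid r_k,x_{<k})>0\quad\text{whenever }P(r_k,x_{<k})>0 .$$

The G-formula and its error are

$$\Phi(y)=\sum_{r_n}P(y\mid r_n,x)\prod_{k=1}^nP(z_k\mid r_{k-1},x_{<k}),\qquad \mathrm{err}=\frac12\sum_y|\Phi(y)-P(y\mid\hat x)| .\tag{1}$$

Thus $\mathrm{err}$ is the largest error in the probability of an event concerning $Y$.

Let $G_k$ be $G$ without the arrows out of $X_k$ and the arrows into $X_{k+1},\dots,X_n$. Stage $k$ **passes** if

$$(Y\perp\!\!\!\perp X_k\mid X_1,\dots,X_{k-1},R_k)_{G_k},\tag{2}$$

and **fails** otherwise. Theorem 1 of Pearl and Robins says that $\mathrm{err}=0$ if all stages pass.

## 3 THE ERROR OF THE G-FORMULA

Consider the moral graph of $A_k\cup\{X_1,\dots,X_k\}$, which joins any two members of the family of a node in this set. Let $K_k$ be the set of nodes of $A_k$ that can be reached in it from $X_k$ without meeting $R_k$ or an earlier action.

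**Definition 1** *Let $B_k=\bigcup_{j\le k}(A_j\setminus R_j)$. Link two nodes of $B_k$ if both belong to the family of a node of $A_k$, or both belong to $K_j$ for a passing stage $j\le k$. The connected components are the* **clusters** *at stage $k$, and $\Pi_k$ is the set of them. A node is* **live** *at stage $k$ if it starts a directed path to $Y$ with no node in $R_k\cup X$. A cluster is live if it contains a live node.*

Each cluster of $\Pi_{k-1}$ lies in one cluster of $\Pi_k$. Note that a failing action does not link its own parents.

**Definition 2** *A model has* **strengths** *$\varepsilon_k(\Delta)\in[0,\infty)$, for $\Delta\in\Pi_k$, if at every failing stage*

$$P(x_k\mid pa)\le e^{\varepsilon_k(\Delta)}\,P(x_k\mid pa')$$

*whenever the configurations $pa,pa'$ of the parents of $X_k$ differ only on $\Delta\setminus R_k$. We take $\varepsilon_k(\Delta)=0$ if that set contains no parent of $X_k$. At a passing stage nothing is required, and every $\varepsilon_k(\Delta)$ is $0$.*

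For $\Delta\in\Pi_k$ define recursively

$$\sigma_k(\Delta)=\Big(\sum_{\Delta'\in\Pi_{k-1},\ \Delta'\subseteq\Delta}\rho_{k-1}(\Delta')^2\Big)^{1/2},\qquad \rho_k(\Delta)=\sigma_k(\Delta)+\varepsilon_k(\Delta),\tag{3}$$

where $\Pi_0=\emptyset$, and put

$$\rho=\Big(\sum_{\Delta\in\Pi_n}\rho_n(\Delta)^2\Big)^{1/2}.$$

Let $\rho_*\le\rho$ be the result of the same recursion when $\varepsilon_k(\Delta)$ is replaced by $0$ for each cluster that is not live at stage $k$.

**Theorem 1** *For every diagram and every model with strengths $\varepsilon$, we have $\mathrm{err}\le\rho$. If $\rho\le1$, then*

$$\mathrm{err}\le\frac{\rho_*}{4}+\frac{\rho^2}{2}.\tag{4}$$

We look at some cases before giving the proof. If every stage passes, then $\rho=0$ and we recover the theorem of Pearl and Robins. In their two-stage example, suppose that the second physician is also influenced by the hidden immune status, with strength $\varepsilon$. Stage 1 still passes, so $\rho=\varepsilon$, however strongly the first physician relied on unrecorded history.

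In the following diagrams the hidden nodes have no parents, every stage fails, every nonzero strength equals $\varepsilon$, and $\rho_*=\rho$.

| Hidden structure | $\rho$ |
|---|---|
| $U_k$ points to $X_k$ and to $Z_{k+1}$ (to $Y$ if $k=n$) | $\varepsilon\sqrt n$ |
| One node $U$ points to all actions and to $Y$ | $\varepsilon n$ |
| $U_i$ points to $X_i,\dots,X_{i+m-1}$ and to $Y$, for $i\le n-m+1$ | $\varepsilon m\sqrt{n-m+1}$ |
| Each $U_k$ points to $X_k$, to $Y$ and to one common covariate $W\in Z_1$ | $\varepsilon n$ |
| The same, with $W\in Z_n$ | $\varepsilon(1+\sqrt{n-1})$ |

The first row gives the figure $0.07$ of the introduction. In the second row, let $Y=U$ be binary with odds $e^{-n\varepsilon/2}$, let the covariates be constant, and let each planned action multiply the odds by $e^{\varepsilon}$. Then $\mathrm{err}=\tanh(n\varepsilon/4)$. This gives the figure $0.76$, and shows that the constant $1/4$ in (4) cannot be lowered.

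The last two rows have the same confounded components in the sense of Tian and Pearl (2002). Their rates differ because the clusters merge at different times.

**Proof of Theorem 1:** We use an auxiliary experiment in which the actions are held at $x$. For $k=1,\dots,n$:

1. Draw the nodes of $A_k\setminus A_{k-1}$ in topological order, each from its conditional distribution given the current values of its parents.
2. If stage $k$ passes, redraw the nodes of $K_k$ jointly from $P(\cdot\mid r_k,x_{\le k})$. The new values become the current ones.

Finally, draw all remaining nodes as in step 1. Write $\mathbb P$ and $\mathbb E$ for probability and expectation in this experiment.

Let $H_k$ be the value of $R_k$ at stage $k$. Let $\xi_k(\Delta)$ list all the values, old and current, that the nodes of $\Delta$ have received by the end of stage $k$. At a failing stage let $\ell_k=\log P(x_k\mid pa)$, evaluated at the current values. At a passing stage let $\ell_k=0$. Put

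$$m_k=\ell_k-\mathbb E[\ell_k\mid H_k],\qquad M_k=\sum_{j\le k}m_j,\qquad c_k=\log\frac{\mathbb E[e^{M_k}\mid H_k]}{\mathbb E[e^{M_{k-1}}\mid H_k]},\qquad C=\sum_{k=1}^nc_k .$$

The following two lemmas are proved in Appendix II.

**Lemma 1** *The experiment is well defined and has these properties.*

*(a) Given $H_k$, the $\xi_k(\Delta)$, $\Delta\in\Pi_k$, are independent. Also, $H_k$ determines $H_{k-1}$, and $\xi_k(\Delta)$ determines $\xi_{k-1}(\Delta')$ when $\Delta'\subseteq\Delta$.*

*(b) $\ell_k$ is a function of $H_k$ and the $\xi_k(\Delta)$. For fixed $H_k$, changing $\xi_k(\Delta)$ alone changes $\ell_k$ by at most $\varepsilon_k(\Delta)$.*

*(c) $Y$ has distribution $P(\cdot\mid\hat x)$. Its conditional distribution given $H_k$ and all the $\xi_k(\Delta)$ depends only on $H_k$ and the live clusters.*

*(d) $\Phi(y)=\mathbb E[e^{M_n-C}\,1_{Y=y}]$.*

**Lemma 2** *For any functions $\ell_k$ and numbers $\varepsilon_k(\Delta)\ge0$ that satisfy (b),*

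$$\mathbb EM_n^2\le\frac{\rho^2}4,\qquad \mathbb E|C|\le\frac{\rho^2e^{\rho^2}}{4\sqrt2}.$$

Let $L=e^{M_n-C}$, and let $I$ be the indicator of an event concerning $Y$. By (c) and (d), the error on this event is $\mathbb E[(L-1)I]$. We split $L-1$ into $M_n$ and a remainder.

The remainder is

$$L-1-M_n=(L-1-\log L)-C .$$

Since $\mathbb EL=1$ and $\mathbb EM_n=0$, the bracket is nonnegative with mean $\mathbb EC$. So the remainder has mean zero and mean absolute value at most $2\mathbb E|C|$. Hence

$$|\mathbb E[(L-1-M_n)I]|\le\mathbb E|C|.\tag{5}$$

For the main term, let $\ell_k^*$ be the conditional expectation of $\ell_k$ given $H_k$ and the live clusters at stage $k$. Form $M_n^*$ from the $\ell_k^*$. By (c), $\mathbb E[M_nI]=\mathbb E[M_n^*I]$. By (a), the $\ell_k^*$ satisfy (b) with the strengths that define $\rho_*$. Lemma 2 gives

$$|\mathbb E[M_nI]|\le\tfrac12\mathbb E|M_n^*|\le\rho_*/4.\tag{6}$$

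As $e/(4\sqrt2)<1/2$, Eqs. (5) and (6) prove (4). The bound $\mathrm{err}\le\rho$ follows from (4) when $\rho\le1$ and is trivial otherwise. □

## 4 A MATCHING LOWER BOUND

**Definition 3** *A diagram is* **saturated** *if its observed nodes can be listed in the order $Z_1,X_1,\dots,Z_n,X_n,Y$ so that each receives an arrow from every earlier one, and its other nodes are hidden and have no parents.*

The hidden nodes may have any sets of children. For given strengths, let $\mathcal E$ be the supremum of $\mathrm{err}$ over all models with those strengths.

**Theorem 2** *For every saturated diagram and all strengths,*

$$\mathcal E\ge\frac{\rho_*}{2\pi}-\frac{\rho_*^2}{24}\qquad\text{and}\qquad\mathcal E\ge\frac{\min(1,\rho_*)}9.\tag{7}$$

*Every rule that computes a distribution of $Y$ from the observed distribution has worst-case error at least $\mathcal E/2$.*

So when all strengths are scaled toward zero, Theorems 1 and 2 determine the first-order term of $\mathcal E$ within a factor $\pi/2$. When $\rho_*=\rho$ they determine its order at every strength.

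**Corollary 1** *Suppose that $G$ is saturated, and that each hidden parent of an action also points to a later covariate or to $Y$. Then*

$$\tfrac19\min(1,\rho)\le\mathcal E\le\min(1,\rho),$$

*and no method of evaluation has worst-case error below $\min(1,\rho)/18$.*

**Proof of Theorem 2:** Assume $\rho_*>0$. We build a model in which the planners can compute certain random strings, while the record alone reveals nothing about them until the last decision that uses them has been made. Parity constructions of a related kind occur in [Shpitser & Pearl 2006].

**1. Live clusters.** A hidden node is live at stage $k$ exactly when it has a child in $Z_{k+1}\cup\dots\cup Z_n\cup\{Y\}$. If stage $j$ passes, then $K_j$ has no node that is live at stage $j$, as shown at the start of Appendix II. So any covariate with a parent in $K_j$ lies in $R_j$, and has all its hidden parents in $K_j$. A cluster at stage $k$ that meets the union of these $K_j$, $j\le k$, therefore lies inside that union and is not live. Thus every live cluster at stage $k$ is connected through common children in $R_k$.

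**2. Amplitudes.** An *item* is a pair $e=(k,\Delta)$ such that $\Delta$ is live at stage $k$ and $\varepsilon_e:=\varepsilon_k(\Delta)>0$. Write $(j,\Delta')\preceq(k,\Delta)$ if $j\le k$ and $\Delta'\subseteq\Delta$. This order makes the items a forest, with the maximal items as roots. By (3),

$$\rho_*^2=\sum_{\text{roots }e}v_e^2,\qquad\text{where}\quad v_e=\varepsilon_e+s_e,\quad s_e^2=\sum_{\text{children }f\text{ of }e}v_f^2 .$$

Set $\alpha_e=v_e/\rho_*$ at a root, and $\alpha_f=\alpha_ev_f/s_e$ at a child $f$ of $e$. Induction from the leaves gives $\alpha_e^2=\sum_{\text{leaves }i\preceq e}\alpha_i^2$ and $\sum_{f\preceq e}\varepsilon_f\alpha_f=\alpha_ev_e$. Hence

$$\sum_{\text{leaves }i}\alpha_i^2=1,\qquad\sum_e\varepsilon_e\alpha_e=\rho_* .\tag{8}$$

**3. The model.** Fix an integer $N$. Do the following for each leaf $i$, where $(t,\Gamma)$ is the root of its tree.

- Give each $u\in\Gamma$ an independent uniform string $\omega_{i,u}\in\{0,1\}^N$. Choose a node $u_i$ in the cluster of $i$, and put $\beta_i=\omega_{i,u_i}$.
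- Let each covariate in $R_t$ display $\omega_{i,u}\oplus\omega_{i,u'}$ for every two of its parents $u,u'\in\Gamma$.
- Choose a node $u\in\Gamma$ that is live at stage $t$. Pass $\omega_{i,u}$ to one of its children that is a covariate outside $R_t$ or is $Y$. If it is a covariate, it displays the string.

The value of a hidden node is the list of its strings, and the value of a covariate is the list of what it displays. Let $T_i$ be the number of ones in $\beta_i$, standardized to mean $0$ and variance $1$. Define

$$S=\sum_eS_e,\qquad S_e=\frac{\varepsilon_e}2\,\mathrm{sgn}\Big(\sum_{\text{leaves }i\preceq e}\alpha_iT_i\Big).$$

Let $e=(k,\Delta)$. The cluster $\Delta$ contains a parent of $X_k$. By step 1, this parent and $R_k$ together determine $\beta_i$ for all leaves $i\preceq e$, and so determine $S_e$. Compute $S_e$ in this way. Let $X_k$ be binary, with $P(x_k\mid pa)$ equal to a small constant times $\exp(\sum S_e)$, the sum being over the items at stage $k$. This model has the required strengths. In the same way the parents of $Y$ determine every $\beta_i$, and we set $Y=\mathrm{sgn}\,S$.

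**4. The G-formula in this model.** The differences $\omega_{i,u}\oplus\beta_i$ are jointly independent of the $\beta_i$. The likelihood of $x_{<k}$ is a product over trees of functions of their $\beta_i$. Given $x_{<k}$, therefore, the collections of $\beta_i$ in different trees remain independent of each other and of the differences.

The record $R_k$ depends only on the differences and on trees whose root precedes stage $k$. The probability of $x_k$ depends only on the other trees. So $p_k(r_k)$ is constant. Since $\Phi(y)=\sum_{r_n}P(y,r_n,x)/\prod_kp_k(r_k)$, we obtain

$$\Phi(y)=E[e^S1_{Y=y}]/E[e^S],$$

where $E$ averages over uniform strings. Under the plan the strings stay uniform and $S$ is symmetric, so $P(1\mid\hat x)=P(-1\mid\hat x)$. Hence

$$\mathrm{err}\ge\frac{\Phi(1)-\Phi(-1)}2=\frac{E\sinh|S|}{2E\cosh|S|}\ge\frac12E\tanh|S|\ge\frac12E|S|-\frac16ES^2.\tag{9}$$

The second inequality holds because the increasing functions $\tanh$ and $\cosh$ of $|S|$ have nonnegative covariance. The third uses $\tanh u\ge u-u^2/3$. For $0\le u\le1$ this follows from $\tanh u\ge u-u^3/3$, and for $u\ge1$ from $\tanh1>3/4$.

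**5. Moments of $S$.** Sums of the $S_e$ over disjoint subtrees are independent and centered. The triangle inequality and induction give $\|\sum_{f\preceq e}S_f\|_2\le v_e/2$. So $ES^2\le\rho_*^2/4$.

Let $T=\sum_i\alpha_iT_i$. Its correlation with the sum that defines $S_e$ is $\alpha_e$. As $N\to\infty$, the central limit theorem, fact (F4) of Appendix I and (8) give

$$E|S|\ge E[S\,\mathrm{sgn}\,T]\longrightarrow\sum_e\frac{\varepsilon_e}\pi\arcsin\alpha_e\ge\frac{\rho_*}\pi .$$

With (9), this proves the first bound in (7). The second follows for $\rho_*\le1$, because $1/(2\pi)-1/24>1/9$. For $\rho_*>1$, first divide all strengths by $\rho_*$.

**6. Other methods.** Take any model. Since $G$ is saturated, a second model reproduces its observed distribution while ignoring the hidden nodes. The second model has the required strengths, and in it the effect of the plan is $\Phi$. Any rule gives the same answer in both models, so it errs by at least $\mathrm{err}/2$ in one of them. □

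We do not claim that Theorem 1 is sharp when arrows between observed nodes are missing. Nor do we determine the order of $\mathcal E$ when $\rho_*$ is small compared with $\min(1,\rho^2)$.

## 5 GENERALIZATIONS

### 5.1 CONDITIONAL PLANS

Let the plan set $X_k$ to a function $g_k$ of some nodes of $R_k$. Obtain $G^g$ from $G$ by making those nodes the parents of $X_k$. Call a node live at stage $k$ if it starts a directed path to $Y$ in $G^g$ that avoids $R_k$. Say that stage $k$ passes if $K_k$ has no live node. In the positivity assumption, in (1) and in Definition 2, read $x_k=g_k(r_k)$.

**Theorem 3** *With these definitions, Theorem 1 holds for conditional plans.*

**Proof:** Set $X_k=g_k(H_k)$ in the auxiliary experiment. Given $H_k$, the first $k$ actions are constants, so the proofs of parts (a), (b) and (d) of Lemma 1 are unchanged.

For (c), note that all ancestors of $R_j$ in $G^g$ lie in $A_j\cup\{X_1,\dots,X_j\}$. Take an ancestor of $Y$ in $G^g$ outside this set. Its paths to $Y$ avoid $R_j$, so its parents in $A_j\setminus R_j$ are live at stage $j$. This is all that the proof of (c) uses. The rest of the proof of Theorem 1 relies only on (a)–(d). □

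### 5.2 VECTOR OUTCOMES

Suppose there are several outcomes, each lying in $R_n$ or outside $A_n\cup X$. Add a node $Y$ that copies all of them. Theorems 1 and 3, applied to the enlarged diagram, bound the error in their joint distribution. The expectation of any utility with values in $[0,1]$ is then evaluated within $\rho$.

# APPENDIX I

We use the following standard facts.

**(F1)** Two nodes are $d$-separated by a set $W$ exactly when $W$ separates them in the moral graph of the ancestors of $W$ and the two nodes [Lauritzen et al. 1990].

**(F2)** (Efron–Stein) If $\xi_1,\dots,\xi_s$ are independent and $F$ is a function of them, then $\mathrm{Var}\,F\le\sum_iE\,\mathrm{Var}(F\mid\xi_j,\ j\ne i)$.

**(F3)** Relative entropy $\mathrm{KL}$ obeys the chain rule, is convex, and does not increase under maps. If the values of $F$ lie in an interval of length $a$, then $E_\nu F-E_\mu F\le a\sqrt{\mathrm{KL}(\nu\|\mu)/2}$ (Pinsker).

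**(F4)** (Sheppard) Centered jointly normal variables with correlation $\alpha$ have signs whose product has mean $(2/\pi)\arcsin\alpha$.

For (F2) and (F3), see [Boucheron et al. 2013].

# APPENDIX II

### Proof of Lemma 1

We first show that *at a passing stage $k$, no node of $K_k$ is live.* The set $A_k\cup\{X_1,\dots,X_k\}$ has the same families in $G_k$ as in $G$. A directed path that avoids $X$ also survives in $G_k$. A live node of $K_k$ would therefore join $X_k$ to $Y$, avoiding the conditioning set, in the moral graph that (F1) associates with (2). This contradicts (2).

**Part (d).** Let $L_k$ be the product of $e^{\ell_j}/p_j(H_j)$ over the failing stages $j\le k$. Let $q_k(r_k)=\prod_{j\le k}P(z_j\mid r_{j-1},x_{<j})$. We claim that $L_k>0$ and that, under the weight $L_k$, the current values $a_k$ of $A_k$ after stage $k$ have distribution

$$q_k(r_k)\,P(a_k\mid r_k,x_{\le k}).\tag{10}$$

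Assume this for $k-1$. The sets $A_{k-1}\cup\{X_1,\dots,X_{k-1}\}$ and $A_k\cup\{X_1,\dots,X_{k-1}\}$ are ancestral. So after step 1, the distribution under the weight $L_{k-1}$ is

$$q_{k-1}(r_{k-1})\,P(a_k\mid r_{k-1},x_{<k})=q_k(r_k)\,P(a_k\mid r_k,x_{<k}).\tag{11}$$

In particular, every record that can occur has $P(r_k,x_{<k})>0$, and hence $p_k(r_k)>0$. Thus step 2 is defined. At a failing stage, finiteness of the strengths then makes $P(x_k\mid pa)$ positive for all values of the unrecorded parents, so $L_k>0$.

At a failing stage, multiplying (11) by $e^{\ell_k}/p_k$ gives (10), by Bayes' rule. At a passing stage, the members of any one family that lie in $A_k\setminus R_k$ are all inside $K_k$ or all outside it. So $K_k$ is independent of the rest of $A_k$ given $r_k,x_{<k}$, and conditioning on $x_k$ changes only the distribution of $K_k$. Step 2 makes exactly this change. This proves (10).

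Drawing the remaining nodes gives $\mathbb E[L_n1_{Y=y}]=\Phi(y)$. It remains to identify $L_n$. At a failing stage, (11) gives

$$p_k(H_k)=\frac{\mathbb E[L_{k-1}e^{\ell_k}\mid H_k]}{\mathbb E[L_{k-1}\mid H_k]}.$$

Since $L_{k-1}$ is $e^{M_{k-1}}$ times a function of $H_{k-1}$, we get $\ell_k-\log p_k(H_k)=m_k-c_k$. At a passing stage $m_k=c_k=0$. Hence $L_n=e^{M_n-C}$.

**Parts (a) and (b).** The probability of all draws up to stage $k$ has one factor for each node of $A_k$ and one for each redrawing. Apart from $H_k$, each factor involves only one cluster, by Definition 1. This gives the conditional independence. Nodes are never redrawn after entering the record, and the lists $\xi_k$ keep old values, which gives the rest of (a). Part (b) restates Definition 2.

**Part (c).** Let $D$ be the set of nodes that start a directed path to $Y$ avoiding $X$. If $w\in D\setminus A_j$, its path also avoids $R_j$. So every parent of $w$ in $A_j\setminus R_j$ is live at stage $j$, and is not redrawn at that stage.

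Consequently each node of $D$ is first drawn from the first values of its parents. These first values have the distribution induced by the plan. Moreover, the nodes of $D\setminus A_k$, which include $Y$, depend on the first $k$ stages only through $H_k$ and live nodes. □

### Two further lemmas

From now on only (a) and (b) are used. For a function $F$ of $H_k$ and the $\xi_k(\cdot)$, define the seminorm

$$\|F\|_{k,\Delta}^2=\mathbb E\,\mathrm{Var}\big(F\mid H_k,\ \xi_k(\Gamma),\ \Gamma\ne\Delta\big).$$

**Lemma 3** *For $0\le t\le1$, $\ \|M_{k-1}+tm_k\|_{k,\Delta}\le\tfrac12\big(\sigma_k(\Delta)+t\,\varepsilon_k(\Delta)\big)$.*

**Proof:** A variable confined to an interval of length $a$ has variance at most $a^2/4$. So $\|m_k\|_{k,\Delta}\le\varepsilon_k(\Delta)/2$.

The conditioning variables in $\|\cdot\|_{k,\Delta}$ determine $H_{k-1}$ and every $\xi_{k-1}(\Gamma')$ with $\Gamma'\not\subseteq\Delta$. Conditioning on these alone can only increase the expected conditional variance. By (a), (F2) and induction on $k$,

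$$\|M_{k-1}\|_{k,\Delta}^2\le\sum_{\Delta'\subseteq\Delta}\|M_{k-1}\|_{k-1,\Delta'}^2\le\frac14\sum_{\Delta'\subseteq\Delta}\rho_{k-1}(\Delta')^2=\frac{\sigma_k(\Delta)^2}4 .$$

The triangle inequality finishes the proof. □

Given an ordering $\Delta_1,\dots,\Delta_s$ of $\Pi_k$, write $\xi_i=\xi_k(\Delta_i)$, $\varepsilon_i=\varepsilon_k(\Delta_i)$ and

$$m_k=\sum_id_i,\qquad d_i=\mathbb E[\ell_k\mid H_k,\xi_{\le i}]-\mathbb E[\ell_k\mid H_k,\xi_{<i}].\tag{12}$$

By (a) and (b), when $H_k$ and $\xi_{<i}$ are fixed, $d_i$ has mean zero and its values lie in an interval of length $\varepsilon_i$.

For $n=1$, the next lemma is the bounded differences inequality [McDiarmid 1989]. Its proof combines the entropy method of Marton (1986) with a chain-rule inequality of the type in [Madiman & Tetali 2010].

**Lemma 4** *For every real $\theta$, $\ \mathbb Ee^{\theta M_n}\le e^{\theta^2\rho^2/8}$.*

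**Proof:** Replacing $\ell_k$ by $\theta\ell_k$, we may take $\theta=1$. By continuity we may assume that every $\varepsilon_k(\Delta)$ is positive.

Define heights backward in time, starting from $b_n(\Delta)=1$:

$$b_k^-(\Delta)=b_k(\Delta)\frac{\sigma_k(\Delta)}{\rho_k(\Delta)},\qquad b_{k-1}(\Delta')=b_k^-(\Delta)\quad\text{for }\Delta'\subseteq\Delta .$$

All $b_k(\Delta)$ lie in $(0,1]$. Put $\lambda_k=b_k-b_k^-=b_k\varepsilon_k/\rho_k>0$. Then

$$\frac{\varepsilon_k(\Delta)^2}{\lambda_k(\Delta)}=\frac{\rho_k(\Delta)^2}{b_k(\Delta)}-\sum_{\Delta'\subseteq\Delta}\frac{\rho_{k-1}(\Delta')^2}{b_{k-1}(\Delta')},\qquad\text{so}\qquad\sum_{k,\Delta}\frac{\varepsilon_k(\Delta)^2}{\lambda_k(\Delta)}=\rho^2.\tag{13}$$

Let $\nu$ have density $e^{M_n}/\mathbb Ee^{M_n}$ with respect to $\mathbb P$. For $\mathcal A\subseteq\Pi_k$, let $f_k(\mathcal A)$ be the relative entropy of the distribution of $(H_k,(\xi_k(\Delta))_{\Delta\in\mathcal A})$ under $\nu$ with respect to its distribution under $\mathbb P$. Put $J_0=0$ and

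$$J_k=\int_0^1f_k(\{\Delta:b_k(\Delta)>t\})\,dt .$$

Fix $k$, order $\Pi_k$ by decreasing $b_k$, and let

$$\kappa_i=E_\nu\,\mathrm{KL}\big(\nu(\xi_i\mid H_k,\xi_{<i})\,\big\|\,\mathbb P(\xi_i\mid H_k)\big).$$

By (a), the chain rule and convexity,

$$f_k(\mathcal A)\le f_k(\emptyset)+\sum_{\Delta_i\in\mathcal A}\kappa_i ,$$

with equality when $\mathcal A$ is an initial segment of the ordering. The equality case gives $J_k=f_k(\emptyset)+\sum_ib_k(\Delta_i)\kappa_i$.

Each cluster with $b_{k-1}>t$ lies in a cluster with $b_k^->t$. Since relative entropy does not increase under maps,

$$J_{k-1}\le\int_0^1f_k(\{b_k^->t\})\,dt\le f_k(\emptyset)+\sum_ib_k^-(\Delta_i)\kappa_i .$$

Hence $\sum_i\lambda_k(\Delta_i)\kappa_i\le J_k-J_{k-1}$. Now (12), Pinsker's inequality and Jensen's inequality give

$$E_\nu m_k\le\sum_i\varepsilon_i\sqrt{\kappa_i/2}\le\sum_i\Big(\frac{\varepsilon_i^2}{8\lambda_k(\Delta_i)}+\lambda_k(\Delta_i)\kappa_i\Big).$$

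Sum over $k$, and use (13) and $J_n\le\mathrm{KL}(\nu\|\mathbb P)$. We obtain

$$\log\mathbb Ee^{M_n}=E_\nu M_n-\mathrm{KL}(\nu\|\mathbb P)\le\rho^2/8 .\qquad\square$$

### Proof of Lemma 2

The first bound follows from Lemma 4 by letting $\theta\to0$, since $\mathbb EM_n=0$.

For the second, fix $k$. For $0\le t\le1$ put $F=M_{k-1}+tm_k$ and $w=e^F/\mathbb E[e^F\mid H_k]$. Differentiating $\log\mathbb E[e^F\mid H_k]$ in $t$ gives

$$c_k=\int_0^1\mathbb E[m_kw\mid H_k]\,dt.\tag{14}$$

Lemma 4 applies to $F$, because $\ell_1,\dots,\ell_{k-1},t\ell_k,0,\dots,0$ satisfy (b). The inequalities of Jensen and Cauchy–Schwarz yield

$$\mathbb Ew^2\le\mathbb E\big[e^{2F}\,\mathbb E[e^{-2F}\mid H_k]\big]\le\big(\mathbb Ee^{4F}\,\mathbb Ee^{-4F}\big)^{1/2}\le e^{2\rho^2}.\tag{15}$$

Use (12) with any ordering. Let a prime mean that $\xi_i$ has been replaced by a copy, independent of everything else given $H_k$. Since $d_i$ averages to zero over $\xi_i$,

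$$\mathbb E[d_iw\mid H_k]=\tfrac12\,\mathbb E[(d_i-d_i')(w-w')\mid H_k].$$

We have $|d_i-d_i'|\le\varepsilon_i$ and $\|F-F'\|_2=\sqrt2\,\|F\|_{k,\Delta_i}$. Convexity of the exponential gives $|w-w'|\le|F-F'|(w+w')/2$. By symmetry, (15) and Lemma 3,

$$\mathbb E\big|\mathbb E[d_iw\mid H_k]\big|\le\frac{\varepsilon_i}2\,\mathbb E\big[|F-F'|\,w\big]\le\frac{e^{\rho^2}}{2\sqrt2}\,\varepsilon_i\big(\sigma_k(\Delta_i)+t\varepsilon_i\big).$$

Insert this in (14) and integrate:

$$\mathbb E|c_k|\le\frac{e^{\rho^2}}{4\sqrt2}\sum_{\Delta\in\Pi_k}\big(\rho_k(\Delta)^2-\sigma_k(\Delta)^2\big).$$

By (3), $\sum_{\Delta\in\Pi_k}\sigma_k(\Delta)^2=\sum_{\Delta'\in\Pi_{k-1}}\rho_{k-1}(\Delta')^2$. The sum over $k$ therefore telescopes, giving $\mathbb E|C|\le\rho^2e^{\rho^2}/(4\sqrt2)$. □
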